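# Local total energy shaping with momentum-dependent mass via passive Control-by-Interconnection, for any degree of underactuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total energy shaping of underactuated mechanical systems normally starts from a set of matching PDEs, and its known control-by-interconnection interpretation presupposes a solution to them. It is shown here that this step can be removed, locally, if the closed-loop mass matrix may depend on the momentum. The systems considered are smooth and frictionless with collocated actuators, and have any mass matrix and any degree of underactuation. Such a system can be given the lossless IDA-PBC structure, with a nondegenerate energy minimum at an equilibrium, if and only if all uncontrollable modes of its linearisation are oscillatory. Damping injection then gives local exponential stability if and only if there are no uncontrollable modes. The added energy is that of a passive linear mass-spring network attached to the actuators, evaluated on a centre manifold of the interconnection. The control law is a static state feedback whose values are determined by ODEs. The shaped kinetic energy need not be quadratic.

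## I. INTRODUCTION

Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) stabilises a mechanical system in two stages [2]. A first feedback makes the system lossless with respect to a new energy that is minimised at the target. A second feedback injects damping. For underactuated systems, the new energy must satisfy PDEs known as the matching conditions. Their local solvability was characterised by Chang for linear systems and for underactuation degree one [4]. At higher degrees the number of kinetic energy equations grows cubically.

Control-by-Interconnection (CbI) explains the new energy as the sum of the energies of the plant and of a controller [3]. Ferguson [1] showed that total energy shaping has such an explanation. His main result, [1, Proposition 4], takes a solution of the matching conditions and realises it by a controller with $3n$ states, where $n$ is the number of degrees of freedom. That controller is attached to a virtual port carrying all $n$ velocities, and it need not be passive. The kinetic energy conditions are reduced to ODEs in [1] when the degree of underactuation is one and the mass matrix depends on one coordinate. General mass matrices, asymptotic stability and the size of the domain are left as open questions.

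In this work the order of the construction is reversed. A passive linear controller is attached to the physical port first. The interconnection may be unstable, but it is tuned so that its centre manifold is a graph over the plant state on which the total energy is positive definite. Restricting the controller to this graph gives a feedback with the closed-loop structure of [1], except that the closed-loop mass may depend on the momentum. For this class of energies, a necessary and sufficient condition for local energy shaping is obtained at every degree of underactuation. No claim is made that the classical PDEs, with a mass depending only on configuration, are solvable.

**Notation.** Gradients $\nabla H$ are columns and $\nabla^2H$ is the Hessian. Smooth means $C^\infty$. A function has a *nondegenerate minimum* if its value and gradient vanish at the origin and its Hessian there is positive definite. A function of $(q,p)$ is *even* if it is unchanged by $p\mapsto-p$. Statements are local about the origin unless a domain is specified.

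## II. BACKGROUND AND PROBLEM FORMULATION

This section fixes the class of plants and the meaning of energy shaping.

### A. Control-by-interconnection

Let a plant have state $x$, energy $H$ and port $(u,y)$. Let a controller have state $x_c$, energy $H_c$ and port $(u_c,y_c)$. If both are lossless, the interconnection
$$u=-y_c,\qquad u_c=y \tag{1}$$
conserves $H+H_c$. Suppose that a graph $x_c=f_c(x)$ is invariant. On this graph the controller acts as a static feedback, and that feedback conserves $H(x)+H_c(f_c(x))$. As in [1, Proposition 2], only the invariance of one graph is required, and the controller is implemented in its static form.

### B. Underactuated mechanical systems

The plant is the one studied in [1]:
$$\begin{gathered}\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH+Gu,\qquad y=G^\top\nabla_pH,\\ H=\tfrac12p^\top M^{-1}(q)p+V(q),\qquad G=\begin{bmatrix}I_m\\0\end{bmatrix}.\end{gathered}\tag{2}$$
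Here $q,p\in\mathbb R^n$, and $M=M^\top>0$ and $V$ are smooth. Write $x=(q,p)$ and $q=(q_a,q_u)$, where $q_a=G^\top q$, $q_u=G^\perp q$ and $G^\perp=[0\ \ I_{n-m}]$.

The target is an assignable equilibrium, placed at the origin, so that $G^\perp\nabla V(0)=0$. After shifting $u$ by a constant and $V$ by an affine function of $q_a$, we may assume that $V(0)=0$ and $\nabla V(0)=0$. The linearisation is
$$M_0\ddot q+Kq=Gu,\qquad M_0=M(0),\quad K=\nabla^2V(0)=\begin{bmatrix}K_{aa}&K_{au}\\K_{au}^\top&K_{uu}\end{bmatrix}.\tag{3}$$

An *uncontrollable mode* is a pair $(\lambda,e)\in\mathbb R\times\mathbb R^n$ with
$$Ke=\lambda M_0e,\qquad G^\top e=0,\qquad e\neq0.\tag{4}$$
Two conditions will be used.

- **(O)** Every uncontrollable mode is oscillatory, that is, it has $\lambda>0$.
- **(C)** There are no uncontrollable modes.

By the Hautus test, (C) is equivalent to controllability of (3). Clearly (C) implies (O). Throughout,
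$$k:=\text{the number of non-positive eigenvalues of }K_{uu},\tag{5}$$
counted with multiplicity. In particular, $k\le n-m$.

### C. IDA-PBC for underactuated mechanical systems

Let $\alpha(q,p)$ and $H_d(q,p)$ be even $C^4$ functions such that $\alpha(0)=0$ and $H_d$ has a nondegenerate minimum. They form a *shaping pair* if the input $u=\alpha+v$ transforms (2) into
$$\begin{bmatrix}\dot q\\\dot p\end{bmatrix}=\begin{bmatrix}0&M^{-1}M_d\\-M_dM^{-1}&J_2\end{bmatrix}\begin{bmatrix}\nabla_qH_d\\\nabla_pH_d\end{bmatrix}+\begin{bmatrix}0\\G\end{bmatrix}v,\qquad y_d=G^\top\nabla_pH_d,\tag{6}$$
for some $C^1$ matrices $M_d(q,p)=M_d^\top>0$ and $J_2(q,p)=-J_2^\top$. In that case $\dot H_d=y_d^\top v$.

This is the closed loop of [1, Proposition 4], in which $M_d$ depends only on $q$. To compare the two, note that the first row of (6) gives $\nabla_pH_d=M_d^{-1}p$. With $V_d(q):=H_d(q,0)$, evenness implies
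$$H_d=V_d(q)+\tfrac12p^\top M_d^{-1}(q,0)p+O(|p|^4).\tag{7}$$
The second row of (6), evaluated at $p=0$, gives the usual potential energy matching equation
$$G^\perp\{\nabla V-M_d(q,0)M^{-1}\nabla V_d\}=0.\tag{8}$$
The energies admitted here therefore differ from the classical ones only by the last term of (7).

### D. Contributions

The contributions, for the plant (2), are as follows.

- **C.1** A shaping pair exists locally if and only if (O) holds. Damping injection yields local exponential stability if and only if (C) holds (Proposition 4).
- **C.2** Under (O), a shaping pair of any finite smoothness is obtained by reducing a passive linear controller on the physical port. This controller has $k$ masses, which is the least possible number for a mechanical controller of its form (Proposition 4 and Corollary 2).
- **C.3** The control law is determined by ODEs for every mass matrix. Under (O), finite-horizon shooting approximates it with exponentially small error (Corollary 1). Under (C), a second, smooth shaping pair is given exactly by a periodic boundary value problem (Proposition 5).

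It is also shown that the construction tolerates small friction, and that the cart-pole rules out a general global version.

### E. Related works

Apart from [1], the closest result is that of Chang [4]. He obtained the conditions (O) and (C), with quadratic kinetic energy, for linear systems and for underactuation degree one. Explicit solutions in degree one are given in [6], [7]. Sufficient conditions for degree two and $n\ge4$ are given in [5]. Contribution C.1 extends Chang's criterion to nonlinear systems of every degree, using the larger class of energies (7).

The PDEs can also be avoided or simplified under structural assumptions [8], [9], or by a dynamic extension [10]. If arbitrary closed-loop dissipation is allowed, asymptotically stabilising feedbacks can be given a port-Hamiltonian form [11]. That observation does not provide the lossless structure (6), and it does not address the case in which only (O) holds.

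Several ingredients used below are classical. Controllers built from virtual springs and masses go back to [12], [13], where the whole interconnection is made stable. For $k=0$ the present controller is ordinary potential energy shaping. Hamiltonian and reversible dynamics on centre manifolds are treated in [15]. Reading a feedback from an invariant manifold of an unstable Hamiltonian system is familiar from optimal control [16]. Proposition 5 uses the steady-state map of output regulation [17] as a change of coordinates, in the manner of the pole placement method of [18].

## III. REDUCTION TO AN INVARIANT GRAPH

This section gives a linear test for the existence of an invariant graph with positive energy. The following form of the centre manifold theorem is used [14].

*Let $F$ be smooth with $F(0)=0$, and let $E^c$ be the spectral subspace of $\frac{\partial F}{\partial X}(0)$ for the eigenvalues on the imaginary axis. For each finite $\nu\ge2$ there are a neighbourhood $\mathcal O$ of the origin and a $C^\nu$ manifold through the origin, tangent there to $E^c$, with two properties. It is locally invariant under $\dot X=F(X)$, and it contains every solution that stays in $\mathcal O$ for all $t\in\mathbb R$.*

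**Proposition 1.** Let $\dot X=F(X)$, $X=(x,w)$, be smooth with $F(0)=0$. Let $\mathcal H$ be a smooth first integral with $\mathcal H(0)=0$ and $\nabla\mathcal H(0)=0$. Suppose that $E^c$ is the graph of a linear map $x\mapsto w$ and that $\nabla^2\mathcal H(0)$ is positive definite on $E^c$. Then, for each finite $\nu\ge2$, there is a $C^\nu$ map $f$ on a neighbourhood $\mathcal N$ of $x=0$, with $f(0)=0$, such that:

1. the graph $w=f(x)$, $x\in\mathcal N$, is invariant for all time;
2. $H_r(x):=\mathcal H(x,f(x))$ has a nondegenerate minimum;
3. if $F(SX)=-SF(X)$ for a linear involution $S=\operatorname{diag}(S_1,S_2)$, then $f(S_1x)=S_2f(x)$ near the origin.

*Proof.* A centre manifold is tangent to $E^c$, so near the origin it is a $C^\nu$ graph $w=f(x)$. Shrink $\mathcal O$ so that this description holds in $\mathcal O$. Since $\nabla\mathcal H(0)=0$, the Hessian of $H_r$ at the origin is the restriction of $\nabla^2\mathcal H(0)$ to $E^c$. This proves 2.

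Let $\mathcal N$ be the component of $\{H_r<c\}$ containing the origin. It shrinks to the origin as $c\downarrow0$. Take $c$ so small that the graph over $\overline{\mathcal N}$ is a compact subset of $\mathcal O$. Local invariance and conservation of $H_r$ then give 1.

For 3, let $X(t)$ be a solution on the graph with sufficiently small energy. Then $SX(-t)$ is a solution that stays in $\mathcal O$ for all time. It therefore lies on the centre manifold, and the claim follows at $t=0$. ∎

The map $f$ can be evaluated from trajectories of finite length.

**Corollary 1.** In the setting of Proposition 1, there are a neighbourhood $\mathcal U$ of the origin and constants $c_0,\beta>0$ with the following property. Every solution that stays in $\mathcal U$ for $|t|\le T$ satisfies
$$|w(0)-f(x(0))|\le c_0e^{-\beta T}.$$

*Proof.* Put $d=w-f(x)$. Since $d=0$ is invariant, $\dot d=A(x,d)d$ for a continuous matrix $A$. The matrix $A_h=A(0,0)$ represents the linearisation on the quotient by $E^c$, so it has no eigenvalues on the imaginary axis.

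Split $d=d_++d_-$ into its unstable and stable parts. Choose $\beta>0$ and an inner product making the two parts orthogonal, such that $\pm\langle d_\pm,A_hd_\pm\rangle\ge3\beta|d_\pm|^2$. Choose $\mathcal U$ on which $d$ is bounded and $\|A-A_h\|\le\beta$. In $\mathcal U$,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\big(|d_+|^2-|d_-|^2\big)\ge2\beta|d|^2\ge0.$$
Hence, if $|d_+|\ge|d_-|$ at $t=0$, this inequality persists on $[0,T]$. On that interval,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|d_+|^2\ge(3-\sqrt2)\beta|d_+|^2\ge\beta|d_+|^2.$$
It follows that $|d(0)|\le\sqrt2\,e^{-\beta T}\sup_{\mathcal U}|d|$. If $|d_+|<|d_-|$ at $t=0$, the same argument applies in reverse time. ∎

## IV. CONTROL-BY-INTERCONNECTION FOR MECHANICAL SYSTEMS

It is first shown that an even conserved energy produces the structure (6). A passive controller is then tuned so that Proposition 1 supplies such an energy. The first step uses a standard homotopy formula.

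**Lemma 1.** Let $b(q,p)\in\mathbb R^n$ be $C^1$ on a ball about the origin, with $p^\top b\equiv0$. Then $b=Jp$, where $J$ is the skew-symmetric matrix
$$J(q,p)=\int_0^1\tau\Big[\frac{\partial b}{\partial p}-\Big(\frac{\partial b}{\partial p}\Big)^{\!\top}\Big](q,\tau p)\,\mathrm d\tau .$$

*Proof.* Differentiating $p^\top b=0$ gives $(\partial b/\partial p)^\top p=-b$. Using this identity at $(q,\tau p)$ yields
$$Jp=\int_0^1\frac{\mathrm d}{\mathrm d\tau}\big[\tau b(q,\tau p)\big]\mathrm d\tau=b(q,p).\qquad∎$$

**Proposition 2.** Let $\alpha$ and $H_d$ be even and $C^4$, with $\alpha(0)=0$. Suppose that $H_d$ has a nondegenerate minimum and is conserved by (2) under $u=\alpha$. Then $(\alpha,H_d)$ is a shaping pair.

*Proof.* On a small ball define
$$M_d^{-1}(q,p)=\int_0^1\nabla_p^2H_d(q,\tau p)\,\mathrm d\tau.$$
This matrix is $C^2$, symmetric and positive definite. Evenness gives $\nabla_pH_d(q,0)=0$, so $\nabla_pH_d=M_d^{-1}p$. This is the first row of (6).

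Conservation of $H_d$ now reads $p^\top b=0$, where
$$b=M^{-1}\nabla_qH_d+M_d^{-1}(-\nabla_qH+G\alpha).$$
By Lemma 1, $b=Jp=JM_d\nabla_pH_d$ with $J$ skew-symmetric and $C^1$. Multiplying by $M_d$ gives
$$-\nabla_qH+G\alpha=-M_dM^{-1}\nabla_qH_d+M_dJM_d\nabla_pH_d.$$
This is the second row of (6), with $J_2=M_dJM_d$. ∎

The proposed controller has state $x_c=(\xi,z,r)\in\mathbb R^m\times\mathbb R^k\times\mathbb R^k$, with $k$ as in (5). Its dynamics are
$$\dot\xi=u_c,\qquad \dot z=\nabla_rH_c,\qquad \dot r=-\nabla_zH_c,\qquad y_c=\nabla_\xi H_c,\tag{9}$$
and its energy is
$$H_c=\tfrac\kappa2|\xi|^2+\tfrac12|r|^2+\tfrac12(z-\Gamma\xi)^\top W(z-\Gamma\xi).\tag{10}$$
The parameters are $\kappa>0$, $W=\operatorname{diag}(\omega_1^2,\dots,\omega_k^2)>0$ and $\Gamma\in\mathbb R^{k\times m}$. Physically, the controller consists of a spring on each actuator and $k$ undamped vibration absorbers. It is linear, and it is passive because $H_c$ is positive definite and $\dot H_c=u_c^\top y_c$.

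Under (1), the quantity $\xi-q_a$ is a Casimir. On $\xi=q_a$ the interconnection is the unforced mechanical system with Hamiltonian
$$\mathcal H(q,p,z,r)=H(q,p)+H_c(q_a,z,r).\tag{11}$$
With $K_\kappa=K+\kappa GG^\top$, its mass and stiffness matrices at the origin are
$$\mathcal M=\begin{bmatrix}M_0&0\\0&I_k\end{bmatrix},\qquad \mathcal K=\begin{bmatrix}K_\kappa+G\Gamma^\top W\Gamma G^\top&-G\Gamma^\top W\\-W\Gamma G^\top&W\end{bmatrix}.\tag{12}$$
Let $E_+$, $E_0$ and $E_-$ be the spectral subspaces of $\mathcal M^{-1}\mathcal K$ for its positive, zero and negative eigenvalues. They are $\mathcal M$-orthogonal, and their dimensions are given by the inertia of $\mathcal K$.

**Lemma 2.** If (O) holds, then for all sufficiently large $\kappa$ the matrix $K_\kappa$ is nonsingular and has exactly $k$ negative eigenvalues.

*Proof.* Take $\kappa$ with $K_{aa}+\kappa I>0$. It suffices to prove the claim for the Schur complement
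$$\Sigma_\kappa=K_{uu}-K_{au}^\top(K_{aa}+\kappa I)^{-1}K_{au}.$$
For large $\kappa$, it is positive definite on the positive spectral subspace of $K_{uu}$, which has dimension $n-m-k$.

Let $a\ne0$ lie in the non-positive spectral subspace of $K_{uu}$. Both terms of $a^\top\Sigma_\kappa a$ are non-positive. If both vanish, then $K_{uu}a=0$ and $K_{au}a=0$. The vector $e=(0,a)$ then satisfies (4) with $\lambda=0$, contrary to (O). So $\Sigma_\kappa$ is negative definite on a subspace of dimension $k$, which determines its inertia. ∎

**Proposition 3.** Assume (O), and fix any $\kappa>0$ for which the conclusion of Lemma 2 holds. There exist $W$ and $\Gamma$ such that $E_0=\{0\}$ and
$$E_+=\{(q,\Phi q):q\in\mathbb R^n\}\tag{13}$$
for some matrix $\Phi$. If $m=1$, any distinct $\omega_1^2,\dots,\omega_k^2$ and any $\Gamma$ without zero entries have this property.

*Proof.* The case $k=0$ is immediate, so let $k\ge1$. The substitution $z\mapsto z+\Gamma G^\top q$ shows that $\mathcal K$ is congruent to $\operatorname{diag}(K_\kappa,W)$. For all $W$ and $\Gamma$, therefore,
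$$E_0=\{0\},\qquad\dim E_+=n,\qquad\dim E_-=k.$$
Let the columns of $\begin{bmatrix}N\\Z\end{bmatrix}$, with $Z\in\mathbb R^{k\times k}$, be a basis of $E_-$. By orthogonality, $(0,z)\in E_+$ if and only if $Z^\top z=0$. Thus (13) holds if and only if $Z$ is invertible.

*Choice of absorbers.* Choose $N_0\in\mathbb R^{n\times k}$ of rank $k$ with $K_\kappa N_0=-M_0N_0\Lambda$, where $\Lambda>0$ is diagonal. We claim that the row vectors
$$\gamma^\top G^\top N_0(\omega^2I+\Lambda)^{-1},\qquad\gamma\in\mathbb R^m,\ \omega>0,\tag{14}$$
span $\mathbb R^{1\times k}$. Suppose that they all annihilate $a$. Decompose $a=\sum_\rho a_\rho$ over the distinct eigenvalues $\rho$ of $\Lambda$. Then
$$\sum_\rho\frac{G^\top N_0a_\rho}{\omega^2+\rho}=0\qquad\text{for all }\omega>0,$$
so $G^\top N_0a_\rho=0$ for each $\rho$. The vector $e=N_0a_\rho$ consequently satisfies $G^\top e=0$ and $Ke=K_\kappa e=-\rho M_0e$. By (O) it is zero. Hence $a=0$, which proves the claim.

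Select $k$ pairs $(\gamma_j,\omega_j)$ for which the rows (14) are independent. These define $W$, and a matrix $\Gamma_0$ with rows $\gamma_j^\top$.

*Choice of coupling strength.* Set $\Gamma=\varepsilon\Gamma_0$. The spectral projector onto $E_-$ is smooth in $\varepsilon$. Applying it to $\begin{bmatrix}N_0\\0\end{bmatrix}$ gives, for small $\varepsilon$, a smooth basis of $E_-$ satisfying
$$\mathcal M^{-1}\mathcal K\begin{bmatrix}N(\varepsilon)\\Z(\varepsilon)\end{bmatrix}=-\begin{bmatrix}N(\varepsilon)\\Z(\varepsilon)\end{bmatrix}\Lambda(\varepsilon).$$
Here $\Lambda(\varepsilon)$ is smooth, $\Lambda(0)=\Lambda$, $N(0)=N_0$ and $Z(0)=0$. Differentiating the lower block at $\varepsilon=0$ gives
$$WZ'(0)+Z'(0)\Lambda=W\Gamma_0G^\top N_0.$$
Row $j$ of $Z'(0)$ is therefore $\omega_j^2$ times the row (14) for $(\gamma_j,\omega_j)$. So $Z'(0)$ is invertible, and so is $Z(\varepsilon)=\varepsilon Z'(0)+O(\varepsilon^2)$ for small $\varepsilon\neq0$.

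*One actuator.* Let $m=1$, and let $(q,z)$ be an eigenvector of $\mathcal M^{-1}\mathcal K$ with eigenvalue $-\rho<0$. The lower block of (12) gives
$$z_j=\frac{\omega_j^2\Gamma_j}{\omega_j^2+\rho}\,q_a .$$
If $q_a=0$, then $z=0$ and $(-\rho,q)$ is an uncontrollable mode, contrary to (O). Since $q_a$ is scalar, the negative eigenvalues $-\rho_1,\dots,-\rho_k$ are therefore simple, and their eigenvectors can be scaled to $q_a=1$. Then $Z_{ji}=\omega_j^2\Gamma_j/(\omega_j^2+\rho_i)$. This is a Cauchy matrix with nonzero row factors, so it is invertible. ∎

The main result can now be stated.

**Proposition 4 (main result).** Consider the plant (2), with any smooth $M>0$ and $V$ and any degree of underactuation. The following are equivalent.

1. Condition (O) holds.
2. There is a passive linear controller (9), (10) with $k$ masses that has the following property. For every finite $\nu\ge4$, its interconnection (1) with the plant has a $C^\nu$ invariant graph $x_c=f_c(q,p)$ over a neighbourhood of the origin, and
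$$\alpha=-(\nabla_\xi H_c)\circ f_c,\qquad H_d=H+H_c\circ f_c\tag{15}$$
form a shaping pair.
3. A shaping pair exists on a neighbourhood of the origin.

Moreover, for any shaping pair and any $K_d=K_d^\top>0$, the origin is stable under $u=\alpha$ and under $u=\alpha-K_dy_d$. Under the latter feedback it is locally exponentially stable if and only if (C) holds.

*Proof.* *1 implies 2.* Choose $\kappa$, $W$ and $\Gamma$ by Lemma 2 and Proposition 3. The linearisation of the system (11) is $\mathcal M\ddot Q+\mathcal KQ=0$, with $Q=(q,z)$. Modes in $E_+$ give imaginary eigenvalues, and modes in $E_-$ give nonzero real eigenvalues. The centre subspace is therefore $\{Q,\dot Q\in E_+\}$, which by (13) is
$$E^c=\{z=\Phi q,\ \ r=\Phi M_0^{-1}p\}.$$
This is a graph over $(q,p)$. The quadratic part of $\mathcal H$ is $\frac12\dot Q^\top\mathcal M\dot Q+\frac12Q^\top\mathcal KQ$, which is positive definite on $E^c$.

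Proposition 1, with $w=(z,r)$, now gives a $C^\nu$ invariant graph $z=f_z(q,p)$, $r=f_r(q,p)$. The system (11) is reversible under $(p,r)\mapsto(-p,-r)$, so $f_z$ is even and $f_r$ is odd in $p$. Put $f_c=(q_a,f_z,f_r)$. Then (15) becomes
$$\begin{aligned}\alpha&=-\kappa q_a+\Gamma^\top W(f_z-\Gamma q_a),\\H_d&=H+\tfrac\kappa2|q_a|^2+\tfrac12|f_r|^2+\tfrac12(f_z-\Gamma q_a)^\top W(f_z-\Gamma q_a).\end{aligned}\tag{16}$$
Both functions are even, $\alpha(0)=0$, and $H_d=H_r$ has a nondegenerate minimum. By invariance, the solutions of (2) under $u=\alpha$ are the projections of the solutions of (11) on the graph. They therefore conserve $H_d$, and Proposition 2 applies.

*2 implies 3.* This is immediate.

*3 implies 1.* Let $A$ be the linearisation of (2) under $u=\alpha$, and let $P=\nabla^2H_d(0)>0$. The second-order terms of $\dot H_d=0$ give
$$PA+A^\top P=0.\tag{17}$$
All solutions of $\dot x=Ax$ are thus bounded. For an uncontrollable mode $(\lambda,e)$, the variable $\zeta=e^\top M_0q$ satisfies
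$$\ddot\zeta+\lambda\zeta=0\tag{18}$$
along (3), whatever the input. If $\lambda\le0$, this equation has unbounded solutions. Hence (O) holds.

*Stability.* The two feedbacks give $\dot H_d=0$ and $\dot H_d=-y_d^\top K_dy_d$, so both make the origin stable. With $B=\begin{bmatrix}0\\G\end{bmatrix}$, the damped system has linearisation $A_d=A-BK_dB^\top P$. It is locally exponentially stable if and only if $A_d$ is Hurwitz.

If (C) fails, (18) shows that $A_d$ is not Hurwitz. Suppose that (C) holds, and that $A_da=\sigma a$ for a complex vector $a\ne0$ with $\operatorname{Re}\sigma\ge0$. By (17),
$$(\operatorname{Re}\sigma)\,a^*Pa=-(B^\top Pa)^*K_d(B^\top Pa).$$
So $B^\top Pa=0$ and $Aa=\sigma a$, and (17) gives $A^\top Pa=-\sigma Pa$. The vector $Pa$ then violates the Hautus test for $(A,B)$. This is a contradiction, since $(A,B)$ is obtained from the controllable system (3) by feedback. ∎

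**Remark 1.** When $k>0$, the invariant graph is of saddle type, so physically attaching the absorbers does not stabilise the plant. The controller is implemented through the static law (16), which uses the full plant state. The controller states and the unstable directions are absent from that implementation.

**Remark 2.** To evaluate $\alpha(x)$, it suffices to find $(z(0),r(0))\in\mathbb R^{2k}$ for which the solution of the ODE (11) stays in the set $\mathcal U$ of Corollary 1 for $|t|\le T$. Such values exist for all small $x$. Any such choice gives $\alpha(x)$ with error $O(e^{-\beta T})$.

**Remark 3.** If (O) holds and (C) fails, every closed-loop linearisation has imaginary eigenvalues, so stability cannot be deduced from the linearisation. Proposition 4 nevertheless gives stability, with no non-resonance assumption. In particular, (2) can be made Lyapunov stable whenever (3) can be made Lyapunov stable by linear feedback.

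The number of masses cannot be reduced, even with nonlinear or non-passive springs.

**Corollary 2.** Consider controllers (9) with $z,r\in\mathbb R^{k'}$ and a smooth energy
$$H_c=\tfrac12r^\top M_c^{-1}(z)r+V_c(\xi,z),\qquad M_c>0,\quad V_c(0)=0,\quad\nabla V_c(0)=0.$$
Require that the interconnection on $\xi=q_a$ have a $C^2$ invariant graph over $(q,p)$, through the origin, on which $H+H_c$ has a nondegenerate minimum. Under (O), the least $k'$ for which this is possible is $k$.

*Proof.* Proposition 4 attains $k'=k$. Given any such controller, define $\mathcal M$, $\mathcal K$, $E_+$ and $E_0$ from its interconnection as before.

The tangent space to the graph at the origin has dimension $2n$ and is invariant under the linearisation. The quadratic energy is positive definite on it, so its solutions are bounded on $\mathbb R$. It therefore lies in $\{Q\in E_+\oplus E_0,\ \dot Q\in E_+\}$. It meets $\{Q\in E_0,\ \dot Q=0\}$ only at zero, because the quadratic energy vanishes there. Hence $n\le\dim E_+$.

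On the subspace $q_a=0$, $z=0$, the form $\mathcal K$ equals $K_{uu}$. It is thus non-positive on a subspace of dimension $k$, which gives $\dim E_+\le n+k'-k$. It follows that $k'\ge k$. ∎

Friction in the unactuated coordinates can destroy the passivity of a classical design [19]. Here the shaped energy is the energy of a physical interconnection, and small friction remains dissipative.

**Corollary 3.** Assume (O), and add a force $-\mu R(q)\dot q$ to (2), where $R=R^\top\ge0$ is smooth. For all sufficiently small $\mu\ge0$, the controller constructed in Proposition 4 has a locally invariant $C^\nu$ graph $f_c(\cdot,\mu)$. The function $H_d$ given by (15) has a nondegenerate minimum, although it need not be even. Under $u=\alpha+v$ it satisfies
$$\dot H_d=-\mu\dot q^\top R\dot q+y_d^\top v.$$

*Proof.* Append the equation $\dot\mu=0$ to the interconnection on $\xi=q_a$. The friction term is of second order in the extended state, so the centre subspace is $E^c\times\mathbb R$. The centre manifold theorem gives a $C^\nu$ graph $(z,r)=f(x,\mu)$.

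This graph contains the equilibria $(0,\mu)$, so $f(0,\mu)=0$ and $\nabla H_d(0)=0$. The Hessian of $H_d$ at the origin is positive definite for $\mu=0$, and hence for small $\mu$. Along the interconnection, $\dot{\mathcal H}=-\mu\dot q^\top R\dot q$. Restriction to the graph gives the identity for $v=0$, and the input $v$ contributes $y_d^\top v$. ∎

For controllable plants, a second construction gives a smooth shaping pair exactly, from a problem on a finite time interval. It is not claimed to come from a passive controller.

Under (C), the pair $(M_0^{-1}K,M_0^{-1}G)$ is controllable. By pole placement, choose $L_0,L_1\in\mathbb R^{m\times n}$ such that $M_0^{-1}(K-GL_0)$ has negative real eigenvalues and $M_0^{-1}(K-GL_1)$ has eigenvalues $1,4,\dots,n^2$. Let $A_i$ be the state matrix of (3), in the coordinates $(q,p)$, under $u=L_iq$.

The matrix $A_0$ has no eigenvalues on the imaginary axis. The matrix $A_1$ describes $n$ oscillators of frequencies $1,\dots,n$, so $e^{2\pi A_1}=I$. The sum $H_1$ of their modal energies is an even, positive definite quadratic form conserved by $A_1$.

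For $\eta\in\mathbb R^{2n}$, let $\bar q(t,\eta)$ be the configuration part of $e^{tA_1}\eta$. Let $\varphi(t;x,\eta)$ be the solution of (2) starting from $x$ under the input
$$u=L_0q+(L_1-L_0)\bar q(t,\eta).$$

**Proposition 5.** Assume (C). Near the origin, the periodic boundary condition
$$\varphi(2\pi;x,\eta)=x\tag{19}$$
has a unique small solution $\eta=\eta(x)$. The functions
$$\alpha(x)=L_0q+(L_1-L_0)\bar q(0,\eta(x)),\qquad H_d(x)=H_1(\eta(x))$$
form a smooth shaping pair. They are analytic if $M$ and $V$ are analytic.

*Proof.* At the origin, the derivative of $\varphi(2\pi;x,\eta)-x$ with respect to $x$ is $e^{2\pi A_0}-I$, which is invertible. By the implicit function theorem, (19) is locally equivalent to $x=\Pi(\eta)$. The map $\Pi$ is smooth, and it is analytic for analytic data. The linearised periodic problem is solved by $e^{tA_1}\eta$, so $\frac{\partial\Pi}{\partial\eta}(0)=I$. Hence $\eta(x)=\Pi^{-1}(x)$ is well defined.

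A time shift by $\tau$ takes the small periodic solution with parameter $\eta$ to a small periodic solution with parameter $e^{\tau A_1}\eta$. Uniqueness gives
$$\varphi(\tau;\Pi(\eta),\eta)=\Pi(e^{\tau A_1}\eta).$$
The input along this curve equals $\alpha$. The flow under $u=\alpha$ is therefore $\Pi\circ e^{tA_1}\circ\Pi^{-1}$, and it conserves $H_d$.

Let $S_1(q,p)=(q,-p)$. Since $\bar q(t,S_1\eta)=\bar q(-t,\eta)$, the curve $S_1\varphi(-t;\Pi(\eta),\eta)$ is a small periodic solution with parameter $S_1\eta$. Uniqueness gives $\Pi(S_1\eta)=S_1\Pi(\eta)$, so $\alpha$ and $H_d$ are even. Finally, $H_d$ has a nondegenerate minimum because $\Pi$ is a local diffeomorphism fixing the origin. Proposition 2 completes the proof. ∎

## V. EXAMPLE APPLICATIONS

The first example has an arbitrary degree of underactuation and a mass matrix that depends on every unactuated coordinate. The second limits how far a local design can be extended.

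### A. Cart with several pendulums

A force acts on a cart of mass $m_c$ carrying $s$ separately pivoted pendulums, with point masses $m_i$ and lengths $l_i$. Set $\sigma_i=1$ if pendulum $i$ is to be held upright, and $\sigma_i=-1$ if it is to hang. With each angle $\theta_i$ measured from its target,
$$M=\begin{bmatrix}m_c+\sum_im_i&h^\top\\h&\operatorname{diag}(m_il_i^2)\end{bmatrix},\qquad h_i=m_il_i\cos\theta_i,\qquad V=\sum_i\sigma_im_igl_i(\cos\theta_i-1).$$
Here $K=\operatorname{diag}(0,-\sigma_1m_1gl_1,\dots,-\sigma_sm_sgl_s)$. So $k$ is the number of upright pendulums, and every $\kappa>0$ satisfies the conclusion of Lemma 2.

For $e=(0,e_1,\dots,e_s)$, the equations (4) read
$$\lambda\sum_im_il_ie_i=0,\qquad(\lambda+\sigma_ig/l_i)e_i=0\quad(i=1,\dots,s).$$
A nonzero solution exists exactly when two pendulums share the same value of $\sigma_i/l_i$, and then $\lambda=-\sigma_ig/l_i$. Propositions 3 and 4 give the following.

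- A shaping pair exists if and only if the upright pendulums have distinct lengths.
- In that case one is obtained from any spring on the cart together with any $k$ absorbers of distinct frequencies and nonzero couplings.
- Damping injection gives local exponential stability if and only if the hanging pendulums also have distinct lengths.

### B. Cart-pole example

Take one upright pendulum, with angle $\theta=q_2$. The solution computed in [1] exists for $|\theta|\le0.48$, whereas the design in [6] covers the open upper half-plane. The next result shows that no shaping pair has a single energy well reaching the horizontal. This includes every classical choice of the free function in [1] that gives a nondegenerate minimum. Obstructions of a different kind, for general feedback laws, are given in [20].

**Proposition 6.** Consider a shaping pair for the cart-pole, and let $\mathcal D$ be the component of $\{V_d<c\}$ containing the origin. Suppose that $\overline{\mathcal D}$ is compact, that the pair is defined on a neighbourhood of $\overline{\mathcal D}\times\{0\}$, and that the origin is the only local minimiser of $V_d$ in $\mathcal D$. Then $|\theta|<\pi/2$ on $\mathcal D$.

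*Proof.* Suppose not. Since $\mathcal D$ is connected, it meets $\{\cos\theta\le0\}$. Let $\hat q$ minimise $V_d$ over $\overline{\mathcal D}\cap\{\cos\theta\le0\}$. Then $V_d(\hat q)<c$, so $\hat q\in\mathcal D$. If $\cos\hat\theta<0$, then $\hat q$ is a second local minimiser. Hence $\cos\hat\theta=0$.

Put $a=M^{-1}(\hat q)M_d(\hat q,0)G^{\perp\top}$. By (8),
$$a^\top\nabla V_d(\hat q)=-m_1gl_1\sin\hat\theta.$$
The matrix $M(\hat q)$ is diagonal and $M_d>0$, so $a_2>0$. Along $\hat q+t\,a\sin\hat\theta$, at $t=0$, the derivative of $V_d$ is $-m_1gl_1<0$ and the derivative of $\cos\theta$ is $-a_2<0$. This contradicts the choice of $\hat q$. ∎

## VI. CONCLUSIONS AND FUTURE WORKS

When the closed-loop mass may depend on the momentum, the existence of a local total energy-shaping controller with a nondegenerate minimum is decided by the linearisation of (2), at every degree of underactuation. Whenever such a controller exists, one can be obtained from a passive linear network on the physical port and evaluated through ODEs. Several questions remain.

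- The domain of the invariant graph has not been estimated. Proposition 6 gives an upper bound on the energy well for the cart-pole, but the choice of absorbers that maximises the domain is unknown.
- When (O) holds and (C) fails, only finite smoothness and Lyapunov stability have been proved. Asymptotic stability then depends on the nonlinear coupling to the uncontrollable modes.
- The passive construction uses collocated coordinates and, in Corollary 3, small friction. Non-integrable input matrices and large friction require further work.

## REFERENCES

[1] J. Ferguson, "Total energy-shaping control for mechanical systems via Control-by-Interconnection," arXiv:2301.03746, 2023.

[2] R. Ortega, M. W. Spong, F. Gómez-Estern and G. Blankenstein, "Stabilization of a class of underactuated mechanical systems via interconnection and damping assignment," *IEEE Trans. Autom. Control*, vol. 47, 2002.

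[3] R. Ortega, A. van der Schaft, F. Castaños and A. Astolfi, "Control by interconnection and standard passivity-based control of port-Hamiltonian systems," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] D. E. Chang, "On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems," *Regul. Chaotic Dyn.*, vol. 19, 2014.

[5] W. M. Ng, D. E. Chang and G. Labahn, "Energy shaping for systems with two degrees of underactuation and more than three degrees of freedom," *SIAM J. Control Optim.*, vol. 51, 2013.

[6] J. Á. Acosta, R. Ortega, A. Astolfi and A. D. Mahindrakar, "Interconnection and damping assignment passivity-based control of mechanical systems with underactuation degree one," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[7] S. D. Grillo, L. M. Salomone and M. Zuccalli, "Explicit solutions of the kinetic and potential matching conditions of the energy shaping method," arXiv:1810.00620, 2018.

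[8] A. Donaire et al., "Shaping the energy of mechanical systems without solving partial differential equations," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[9] C. Wu, W. Liu, M. Zhang, J. Hu and R. Ortega, "On IDA-PBC with maximum energy shapeability," arXiv:2601.01385, 2026.

[10] K. Nunna, M. Sassano and A. Astolfi, "Constructive interconnection and damping assignment for port-controlled Hamiltonian systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[11] R. Ortega, A. van der Schaft, B. Maschke and G. Escobar, "Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems," *Automatica*, vol. 38, 2002.

[12] M. Takegaki and S. Arimoto, "A new feedback method for dynamic control of manipulators," *J. Dyn. Syst. Meas. Control*, vol. 103, 1981.

[13] R. Ortega, A. Loría, R. Kelly and L. Praly, "On passivity-based output feedback global stabilization of Euler-Lagrange systems," *Int. J. Robust Nonlinear Control*, vol. 5, 1995.

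[14] A. Vanderbauwhede, "Centre manifolds, normal forms and elementary bifurcations," *Dynamics Reported*, vol. 2, 1989.

[15] A. Mielke, *Hamiltonian and Lagrangian Flows on Center Manifolds*, Lecture Notes in Mathematics 1489, Springer, 1991.

[16] N. Sakamoto and A. van der Schaft, "Analytical approximation methods for the stabilizing solution of the Hamilton–Jacobi equation," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[17] A. Isidori and C. I. Byrnes, "Output regulation of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[18] N. Kazantzis and C. Kravaris, "Singular PDEs and the single-step formulation of feedback linearization with pole placement," *Syst. Control Lett.*, vol. 39, 2000.

[19] F. Gómez-Estern and A. van der Schaft, "Physical damping in IDA-PBC controlled underactuated mechanical systems," *Eur. J. Control*, vol. 10, 2004.

[20] I. Polekhin, "On topological obstructions to global stabilization of an inverted pendulum," arXiv:1704.03698, 2017.
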